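# Recovering the Feature Model in Matrix Completion with Noisy Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DirtyIMC model of Chiang, Hsieh and Dhillon completes a matrix as $XMY^T+N$, where $X,Y$ are features and $N$ absorbs their errors. Its guarantees concern the sum, but only $M$ can be applied to new rows and columns. We ask when DirtyIMC finds the right $M$, and show that it does so only while the observations are few. Let each entry of an $n\times n$ matrix be observed with probability $p$, and let the feature model fail on some rows and columns. A number of observations independent of $n$ then recovers $M$ exactly, whatever the size of the errors. The number of corrupted rows and columns that can be tolerated is $(\log 4+o(1))/p$, and it is $(1+o(1))\log(np)/p$ if only rows are corrupted. Under sparse feature noise there is an all-or-nothing transition. Below an explicit sample size, DirtyIMC returns the exact coefficients and a wrong matrix. Above it, DirtyIMC returns the exact matrix and biased coefficients.

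## 1 Introduction

Inductive matrix completion (IMC) models a matrix as $R=XMY^T$, with known row and column features [10, 17]. It needs few observations, and it can predict $x^TMy$ for a user or an item that has never been seen. To allow for imperfect features, Chiang, Hsieh and Dhillon [6] added a residual $N$ with a trace norm penalty. They proved that the resulting model, DirtyIMC, keeps the first advantage when the features are good enough.

This paper asks whether it keeps the second. Suppose that the features of some users are wrong, as in the sparse noise model of [6, Theorem 3]. Does DirtyIMC put their errors into $N$ and leave $M$ intact?

The answer depends on the sample size, and more observations make it worse. The trace norm charges little for a new residual that shares singular vectors with an existing one. When observations are sparse, the corrupted rows meet few columns, so a wrong $M$ creates an expensive residual on the other columns. Once the corrupted rows meet nearly every column, this cost disappears. We make this precise in three results.

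- DirtyIMC recovers $M$ exactly from a number of entries that depends only on the dimension and size of the features, even if a constant fraction of rows and columns is arbitrary (Theorem 1).
- Its breakdown point decreases with the sampling rate. We determine it, with the leading constant, for all bounded isotropic features (Theorem 2).
- Under sparse feature noise, DirtyIMC recovers either $M$ or $R$ exactly, but not both. We locate the switch as a function of the noise and the regularization (Theorem 3).

**Related Work.** Exact recovery results for IMC assume perfect features [10, 17]. With imperfect features, known results bound the risk or the estimation error of the whole matrix [1, 6, 18]. The recent bound of Yang and Ma [18], for example, has an error term proportional to the subspace mismatch. Weighted trace norms recover $R$ exactly from imperfect subspaces, using at least order $n\log n$ entries [9]. Chen et al. [5] treat corrupted columns without features, through a column-sparse penalty. None of these works identifies the coefficient matrix of DirtyIMC.

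The closest work is by Moon and Weidner [11], who estimate panel regression coefficients by minimizing the trace norm of a fully observed residual. Our Lemma 1 is an analogue, for partial observations, of the identification condition in their Proposition 1. At the other extreme, when no two observations share a row or a column, DirtyIMC is $\ell_1$ regression, whose ability to correct gross errors is well known [4]. Our results determine where the passage between these two behaviours occurs. To our knowledge, neither the thresholds nor the loss of exact recovery with growing sample size has been established before. The proof of Theorem 3 uses dual certificates and a Neumann series, following Candès and Recht [3].

Section 2 sets up the problem, Section 3 treats arbitrary corruptions, and Section 4 treats sparse feature noise. Appendix A covers the squared loss, and Appendix B contains the proofs.

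## 2 DirtyIMC with Corrupted Rows and Columns

Let $R\in\mathbb R^{n\times n}$. Each entry belongs to the observed set $\Omega$ independently with probability $p$, and $m=pn^2$. The features $X,Y\in\mathbb R^{n\times d}$ have rows $x_i,y_j$ and satisfy, for some $K\ge1$,

$$\|x_i\|,\ \|y_j\|\le K,\qquad X^TX,\ Y^TY\succeq \tfrac34 nI. \tag{1}$$

We study the noiseless form of DirtyIMC,

$$\min_{M,N}\ \lambda\|M\|_*+\|N\|_*\quad\text{subject to}\quad (XMY^T+N)_{ij}=R_{ij},\quad (i,j)\in\Omega. \tag{2}$$

Here $\lambda\ge0$ is the ratio $\lambda_M/\lambda_N$ of the two penalties in [6]. A solution is denoted by $(\hat M,\hat N)$, and $\hat R=X\hat MY^T+\hat N$.

A *line* is a row or a column. Given a set $B$ of rows and a set $B'$ of columns, we say that $R$ *follows $M^*$ outside $(B,B')$* if

$$R_{ij}=x_i^TM^*y_j\qquad\text{for all } i\notin B,\ j\notin B'.$$

The lines in $B$ and $B'$ are *corrupted*, and the others are *clean*. Entries on corrupted lines are arbitrary. This covers wrong features as well as wrong ratings.

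We write $\|\cdot\|$ for the Euclidean and spectral norms. The matrix $X_S$ is $X$ with the rows outside $S$ set to zero, and $P_\Omega$ sets unobserved entries to zero. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

## 3 Theoretical Analysis

### 3.1 Preliminaries

By duality, the smallest trace norm of a completion of $A$ is

$$\|A\|_\Omega:=\min\{\|N\|_*:P_\Omega N=P_\Omega A\}=\max\{\langle Z,A\rangle: Z=P_\Omega Z,\ \|Z\|\le1\}. \tag{3}$$

Thus $\hat M$ minimizes $\lambda\|M\|_*+\|R-XMY^T\|_\Omega$. The following lemma compares what a wrong $M$ costs on one block with what it can save on another.

**Lemma 1.** *Suppose that all observed nonzero entries of $N^*$ lie in $S\times T$. Let $\mathcal I$ be a set of rows disjoint from $S$, and $\mathcal J$ a set of columns disjoint from $T$. Then for every $\Delta$,*

$$\|N^*+X\Delta Y^T\|_\Omega-\|N^*\|_\Omega\ \ge\ \|X_{\mathcal I}\Delta Y_{\mathcal J}^T\|_\Omega-\|X_S\Delta Y_T^T\|_* .$$

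### 3.2 Exact Recovery from Few Observations

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Fix $B,B'$, and put $s=|B|+|B'|$, $\nu=n(1-p)^s$ and $\kappa=c_0K^{-10}$. Suppose that $\lambda\le\kappa(1-p)^{s/2}\min(m,n)$, and that either*

*(a) $s\le\kappa\min(n,1/p)$, or*

*(b) $B'=\emptyset$, $m\ge n$ and $s\le\kappa^2\nu$.*

*Then, with probability at least $1-(70K^2)^{d^2}e^{-\kappa\min(m,\nu)/3}$, for all $M^*$ and all $R$ following $M^*$ outside $(B,B')$, every solution of (2) has $\hat M=M^*$.*

In particular, take $\lambda=0$, $n$ large and at most $\kappa n$ corrupted lines. Then order $K^{10}d^2\log 2K$ observations determine the feature model exactly. We have not optimized the power of $K$. The bounds of [6] hold for any sampling distribution, but they are approximate and grow with the trace norm of the residual. Theorem 1 assumes uniform sampling and places no bound on the residual.

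### 3.3 The Breakdown Point

Both conditions of Theorem 1 limit $p$ from above. We now show that such a limit is necessary.

Take $\lambda=0$. Let $s^*(\Omega)$ be the smallest number of lines for which some $R$, following $M^*$ outside those lines, admits a solution with $\hat M\ne M^*$. The lines and their entries may depend on $\Omega$. Define $s^*_{\rm row}(\Omega)$ in the same way, allowing rows only. Neither number depends on $M^*$. Scaling a corruption scales $\hat M-M^*$, so these are breakdown points in the sense of [8].

**Theorem 2.** *Fix $d$, $K$ and $c>0$. Suppose that $X^TX/n\to I$, $Y^TY/n\to I$ and $n^{c-1}\le p=o(1)$. Then w.h.p.*

$$s^*(\Omega)=\frac{\log 4+o(1)}{p},\qquad s^*_{\rm row}(\Omega)=(1+o(1))\frac{\log (np)}{p}.$$

Doubling the number of observations therefore halves the number of lines that an adversary needs. To interpret the constant, note that $(\log2)/p$ rows have observations in half of the columns, and $(\log 2)/p$ columns have observations in half of the rows. At that point the two blocks in Lemma 1 have equal size.

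## 4 A Sharp Transition under Sparse Feature Noise

The corruptions in Theorem 2 are adversarial. The same phenomenon occurs under random noise, and there we can describe the solution on both sides of the threshold.

We use a one-sided version of the model in [6, Theorem 3]. Fix $k$, $K$, $\xi>0$ and $c>0$. Let $U,V\in\mathbb R^{n\times k}$ have rows of norm at most $K$, with $\|U^TU/n-I\|\le n^{-c}$ and $\|V^TV/n-I\|\le n^{-c}$. Set

$$R=UV^T,\qquad X=U+E,\qquad Y=V.$$

Column $l$ of $E$ has independent uniform $\pm\xi$ entries on a set $B_l$ of $g$ rows, and is zero elsewhere. The sets $B_1,\dots,B_k$ are fixed and disjoint. Thus each feature is wrong for $g$ users, and $M^*=I$.

**Theorem 3.** *Let $n^c\le g\le n^{1-c}$ and $0\le\lambda\le n^{1-c}$. Fix $\delta\in(0,1)$, and put*

$$\gamma=\xi\sqrt{g/n}+\lambda/n .$$

*(a) If $(1-p)^g\ge(1+\delta)\gamma^2$ and $m/(1+\lambda)\to\infty$, then w.h.p. every solution of (2) has*

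$$\hat M=I\quad\text{and}\quad \hat R\ne R .$$

*(b) If $(1-p)^g\le(1-\delta)\gamma^2$, then w.h.p. every solution of (2) has*

$$\hat R=R\quad\text{and}\quad \hat M=I-\xi\gamma\sqrt{g/n}\,\big(I+o(1)\big).$$

The switch occurs at

$$m^*=\frac{2n^2}{g}\log\frac1\gamma ,$$

within a window of width $o(n^2/g)$. For $\lambda=0$, the coefficient in (b) is exactly $(X^TX)^{-1}X^TU$, the least squares fit to the fully observed matrix. So the error in $\hat M$ jumps from zero to the whole attenuation bias of least squares. Increasing $\lambda$ brings the jump earlier and makes it larger.

The sample size in [6, Theorem 3] is of order $\sqrt g\,n\log n$. It exceeds $m^*$ once $g\gg n^{2/3}$. In that range, the exact coefficients are available at small sample sizes and are lost before the earlier guarantee applies.

Our model differs from that of [6] in having bounded factors, equal error magnitudes, disjoint supports and clean column features. Theorem 1 applies to errors on both sides, but we do not determine the sharp threshold for random two-sided noise.

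## Appendix A: Breakdown with Squared Loss

Algorithm 1 of [6] replaces the constraint in (2) by a squared loss. Theorem 2 also gives the number of lines needed to move the resulting estimate arbitrarily far. This holds for $\lambda_M=0$, any $\lambda_N>0$, and any fixed additive noise on the entries.

To see this, let $h(A)=\min_N\|P_\Omega(A-N)\|_F^2+\lambda_N\|N\|_*$. Every $Z$ that is feasible in (3) has $\|Z\|_F^2\le n$, so

$$\|P_\Omega(A-N)\|_F^2\ge\lambda_N\langle Z,A-N\rangle-\lambda_N^2n/4 .$$

Hence $\lambda_N\|A\|_\Omega-\lambda_N^2n/4\le h(A)\le\lambda_N\|A\|_\Omega$. For a corruption $N^*$, the objective at $M^*-\Delta$ therefore differs from $\lambda_N\|N^*+X\Delta Y^T\|_\Omega$ by an amount bounded independently of $N^*$ and $\Delta$.

Below either threshold, the proofs show that the right side of Lemma 1 is at least a positive multiple of $\|\Delta\|$, uniformly in $N^*$. The error thus stays bounded. Above it, they construct $N^*$ and $\Delta_0$ with $\|N^*+X\Delta_0Y^T\|_\Omega<\|N^*\|_\Omega$. For the corruption $tN^*$ with $t$ large, the point $t\Delta_0$ then beats every point of any given bounded set.

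## Appendix B: Proofs

Besides scalar concentration inequalities, we use the following results.

- **Matrix Chernoff and Bernstein bounds [13].** Let $A$ be a sum of independent positive semidefinite $D\times D$ matrices of norm at most $r$. Let $\mu_-$ and $\mu_+$ be the extreme eigenvalues of $\mathbb EA$. Then $\Pr(\lambda_{\min}(A)\le\mu_-/2)\le De^{-\mu_-/(8r)}$, and $\Pr(\|A\|\ge t)\le D2^{-t/r}$ for $t\ge6\mu_+$. Also $\Pr(\|A-\mathbb EA\|\ge t)\le2De^{-t^2/(2r\mu_++rt)}$.
- **Independent entries [2].** Let an $n\times n$ matrix have independent centered entries bounded by $r$, whose variances sum to at most $v$ along each line. Its norm is $O(\sqrt v+r\sqrt{\log n})$ with probability at least $1-1/n$.
- **Schur's test [7].** The square of $\|A\|$ is at most the largest $\ell_1$ norm of a row times the largest $\ell_1$ norm of a column.

### Proof of Lemma 1

*Proof.* Let $Z_1$ attain the maximum in (3) for $N^*$, and let $Z_2$ attain it for $X_{\mathcal I}\Delta Y_{\mathcal J}^T$. We may restrict them to $S\times T$ and $\mathcal I\times\mathcal J$ respectively. They then share no line, so $\|Z_1+Z_2\|\le1$. Pair $Z_1+Z_2$ with $N^*+X\Delta Y^T$ and use $\langle Z_1,X\Delta Y^T\rangle\ge-\|X_S\Delta Y_T^T\|_*$. ∎

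### Proof of Theorem 1

Let $\mathcal I$ be the clean rows with no observation in the columns $B'$. Let $\mathcal J$ be the clean columns with no observation in the rows $B$. We first bound the cost of an error on this block.

**Lemma 2.** *Under either condition of Theorem 1, there is an absolute constant $c_1>0$ such that*

$$\|X_{\mathcal I}\Delta Y_{\mathcal J}^T\|_\Omega\ge c_1K^{-8}(1-p)^{s/2}\min(m,n)\,\|\Delta\|_F\quad\text{for all }\Delta,$$

*except with probability $\big(2d+2+(65K^2)^{d^2}\big)\exp(-c_1K^{-8}\min(m,\nu))$.*

*Proof.* Put $a=n(1-p)^{|B'|}$ and $b=n(1-p)^{|B|}$, so that $a,b\ge\nu$ and $ab=n\nu$. By symmetry, assume $a\ge b$. Let $\theta=\min(1,pb)$.

If $ps\le1/2$ then $\nu\ge n/2$. Otherwise we are in case (b), and $p\nu\ge ps/\kappa^2\ge1$. In both cases,

$$\theta\ge\tfrac12\min(1,np),\qquad a\theta\ge\tfrac14\min(m,\nu). \tag{4}$$

Since $sK^2\le n/4$, the clean features on each side have Gram matrix at least $nI/2$. By the Chernoff bounds,

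$$X_{\mathcal I}^TX_{\mathcal I}\succeq \tfrac a4I,\qquad Y_{\mathcal J}^TY_{\mathcal J}\succeq\tfrac b4I,\qquad|\mathcal I|\le2a,\qquad|\mathcal J|\le2b,$$

except with probability $(2d+2)e^{-\nu/(16K^2)}$. Condition on such $\mathcal I$ and $\mathcal J$. The observations inside $\mathcal I\times\mathcal J$ remain independent.

Fix $\Delta$ with $\|\Delta\|_F=1$, and call $(i,j)\in\mathcal I\times\mathcal J$ *good* if $|x_i^T\Delta y_j|\ge1/16$. The squares $(x_i^T\Delta y_j)^2$ are at most $K^4$ and sum to at least $ab/16$. Pairs that are not good contribute at most $ab/64$. With $\rho=1/(100K^4)$, there are thus at least $4\rho ab$ good pairs. Consequently, at least $\rho a$ rows each contain at least $\rho b$ good pairs.

Let $r=\lceil a/b\rceil$, and reveal these rows one at a time. Whenever possible, select in the current row one observed good pair whose column holds fewer than $r$ selected pairs. While fewer than $\rho a/2$ pairs are selected, at most $\rho b/2$ columns are full. So the next row succeeds with conditional probability at least $1-e^{-p\rho b/2}\ge\rho\theta/4$. By comparison with a binomial variable, at least $\rho^2a\theta/8$ pairs are selected, except with probability $e^{-\rho^2a\theta/32}$.

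A matrix with entries $\pm1/\sqrt r$ on the selected pairs has disjointly supported columns of norm at most one. It is therefore feasible in (3). If $\|\Delta'-\Delta\|_F\le1/(32K^2)$, then $|x_i^T\Delta'y_j|\ge1/32$ on these pairs. Choosing the signs accordingly gives

$$\|X_{\mathcal I}\Delta' Y_{\mathcal J}^T\|_\Omega\ge\frac{\rho^2a\theta}{256\sqrt r}\ge\frac{\rho^2\theta\sqrt{ab}}{400}.$$

The unit sphere has a $1/(32K^2)$-net of size at most $(65K^2)^{d^2}$ [14]. A union bound and (4) finish the proof. ∎

With Lemma 2, we can now prove the theorem.

*Proof.* Let $S$ and $T$ be the rows and columns of the observed entries on corrupted lines. They are disjoint from $\mathcal I$ and $\mathcal J$. For $\|\Delta\|_F=1$ we have $\|X_S\Delta Y_T^T\|_*\le K^2\sqrt{|S||T|}$.

In case (a), the number of these entries has mean at most $psn\le\kappa\min(m,n)$. It is at most $2\kappa\min(m,n)$, except with probability $e^{-\kappa\min(m,n)/3}$. Also $(1-p)^{s/2}\ge1/2$. In case (b), $\sqrt{|S||T|}\le\sqrt{sn}\le\kappa(1-p)^{s/2}n$. In both cases,

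$$\|X_S\Delta Y_T^T\|_*\le4c_0K^{-8}(1-p)^{s/2}\min(m,n).$$

By (1), $d\le 4K^2/3$, so $\lambda\|\Delta\|_*\le2K\lambda$. For $c_0$ small, these two quantities sum to less than the bound in Lemma 2. By homogeneity and Lemma 1, every $M^*-\Delta$ with $\Delta\neq0$ has a larger objective than $M^*$. The failure probabilities sum to at most the stated bound. ∎

### Proof of Theorem 2

We need estimates that hold for all choices of the corrupted lines at once.

**Lemma 3.** *W.h.p. the following statements hold uniformly.*

*(i) If $B'$ is a set of at most $2/p$ columns and $\mathcal I$ is the set of rows with no observation in $B'$, then $X_{\mathcal I}^TX_{\mathcal I}=n((1-p)^{|B'|}I+o(1))$. The same holds with rows and columns exchanged.*

*(ii) If $X_{\mathcal I}^TX_{\mathcal I}=n(\alpha I+o(1))$ and $Y_{\mathcal J}^TY_{\mathcal J}=n(\beta I+o(1))$ with $\alpha,\beta\ge1/5$, then*

$$\|X_{\mathcal I}\Delta Y_{\mathcal J}^T\|_\Omega\ge n\big(\sqrt{\alpha\beta}-o(1)\big)\|\Delta\|_*\quad\text{for all }\Delta.$$

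*Proof.* For (i), Hoeffding's inequality bounds the probability of a deviation $n^{1-c/4}$ in one entry by $2\exp(-2n^{1-c/2}/K^4)$. There are only $\exp(O(n^{1-c}\log n))$ sets $B'$.

For (ii), the bound of [2] gives $\|p^{-1}P_\Omega(XOY^T)-XOY^T\|=o(n)$ for each of the $d^2$ matrix units $O$. By linearity this holds for all $\|O\|\le1$, and it passes to all submatrices. Choose an orthogonal $O$ with $\langle O,\Delta\rangle=\|\Delta\|_*$, and let $Z=p^{-1}P_\Omega(X_{\mathcal I}OY_{\mathcal J}^T)$. Then

$$\|Z\|\le n(\sqrt{\alpha\beta}+o(1)),\qquad\langle Z,X_{\mathcal I}\Delta Y_{\mathcal J}^T\rangle=n^2(\alpha\beta+o(1))\|\Delta\|_* .$$

Now apply (3). ∎

*Proof of the theorem.* Fix a small $\delta>0$. Let $u$ and $v$ be the first columns of $X$ and $Y$.

**Lower bound on $s^*$.** Suppose $s=|B|+|B'|\le(\log4-\delta)/p$. Put $\alpha=(1-p)^{|B'|}$ and $\beta=(1-p)^{|B|}$. Then $\alpha,\beta\ge1/5$ and

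$$\alpha+\beta\ge2(1-p)^{s/2}\ge e^{\delta/2}-o(1).$$

Take $\mathcal I,\mathcal J$ as in the proof of Theorem 1, and let $S,T$ be their complements. Removing $s=o(n)$ lines does not affect Lemma 3(i). Using $\|X_S\Delta Y_T^T\|_*\le\|X_S\|\|Y_T\|\|\Delta\|_*$, the right side of Lemma 1 is at least

$$n\Big(\sqrt{\alpha\beta}-\sqrt{(1-\alpha)(1-\beta)}-o(1)\Big)\|\Delta\|_*\ge n\Big(\frac{\alpha+\beta-1}{2}-o(1)\Big)\|\Delta\|_* .$$

This is positive for $\Delta\ne0$, so $\hat M=M^*$.

**Upper bound on $s^*$.** Let $L=\lceil(\log2+\delta)/p\rceil$. View $\Omega$ as a bipartite graph. W.h.p. it contains a path $i_1,j_1,\dots,i_L,j_L$, since each step of a greedy search fails with probability at most $(1-p)^{n/2}$. Let $B$ and $B'$ be the rows and columns of this path. For $t>0$, define the corruption

$$(N_t)_{ij}=\begin{cases}t^2,& i\in B,\ j\in B',\\ tv_j,& i\in B,\ j\notin B',\\ tu_i,& i\notin B,\ j\in B',\\ 0,&\text{otherwise.}\end{cases}$$

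Let $\tilde u,\tilde v$ be $u,v$ with their corrupted coordinates replaced by $t$. Then $N_t+uv^T-\tilde u\tilde v^T$ is the restriction of $uv^T$ to the corrupted lines, which has trace norm $o(n)$. The residual at $M^*-e_1e_1^T$ therefore satisfies, uniformly in $t$,

$$\|N_t+uv^T\|_\Omega\le\tfrac12(\|\tilde u\|^2+\|\tilde v\|^2)+o(n)=Lt^2+n+o(n). \tag{5}$$

We next bound the objective at $M^*$. By the factorization formula for the trace norm [12], there are $a_i,b_j\in\mathbb R^n$ with $a_i^Tb_j=(N_t)_{ij}$ on $\Omega$ and $\|N_t\|_\Omega=\frac12(\sum\|a_i\|^2+\sum\|b_j\|^2)$. Using the edges $(i_l,j_l)$,

$$\|N_t\|_\Omega-Lt^2=\frac12\sum_l\|a_{i_l}-b_{j_l}\|^2+\frac12\sum_{i\notin B}\|a_i\|^2+\frac12\sum_{j\notin B'}\|b_j\|^2. \tag{6}$$

Keep $n$ and $\Omega$ fixed, and let $t\to\infty$ along any sequence on which (6) is bounded. Pass to a subsequence on which the vectors of the clean lines converge, and on which $a_{i_l}/t$ and $b_{j_l}/t$ converge to a common unit vector $w_l$. The edges $(i_{l+1},j_l)$ give $w_{l+1}^Tw_l=1$. So all the $w_l$ equal one vector $w$.

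Let $S$ be the clean rows with an observation in $B'$, and $T$ the clean columns with an observation in $B$. In the limit, $w^Ta_i=u_i$ on $S$ and $w^Tb_j=v_j$ on $T$. On the observed pairs of $S\times T$ we have $a_i^Tb_j=0$. The components orthogonal to $w$ thus factorize a completion of $-u_Sv_T^T$. Hence

$$\liminf_{t\to\infty}\big(\|N_t\|_\Omega-Lt^2\big)\ge\tfrac12(\|u_S\|^2+\|v_T\|^2)+\|u_Sv_T^T\|_\Omega\ge2\tau n-o(n),$$

where $\tau=1-(1-p)^L$ and the last step is Lemma 3. Since $2\tau\to2-e^{-\delta}>1$, comparison with (5) shows that $M^*$ is not optimal for large $t$. So $s^*\le2L$.

**Lower bound on $s^*_{\rm row}$.** Let $s=\lfloor(1-\delta)\log(np)/p\rfloor$. Then $\nu\ge(np)^{\delta/2}/p$ for large $n$, so $s\log n=o(\nu)$. Apply Theorem 1(b), with a union bound over the at most $n^s$ sets of $s$ rows.

**Upper bound on $s^*_{\rm row}$.** Let $g=\lceil(1+\delta)\log(np)/p\rceil$ and $\beta=(1-p)^g$. Both $\beta$ and $1/(np)$ are $o(g/n)$. At least $n/(2K^2)$ rows have $|u_i|\ge1/2$. Fix a set $B$ of $g$ such rows. Let $\sigma_i=\operatorname{sign}(u_i)$ on $B$ and $\sigma_i=0$ elsewhere, and take the corruption $\sigma v^T$. Changing the first coefficient of $M^*$ achieves an objective of at most

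$$\min_z\|\sigma-zu\|\,\|v\|=\|v\|\sqrt{g-\frac{(\sigma^Tu)^2}{\|u\|^2}}\le\sqrt g\,\|v\|\Big(1-\frac g{9n}\Big). \tag{7}$$

Let $t_j$ count the observations of column $j$ in $B$. For $i\in B$, put

$$f_i=\sum_{j:(i,j)\in\Omega}\frac{v_j^2}{t_j},\qquad Z_{ij}=\frac{\sigma_iv_j}{t_j\sqrt{f_i}}\quad\text{for }(i,j)\in\Omega .$$

All other entries of $Z$ are zero, as are the rows with $f_i=0$. By Cauchy–Schwarz, $(Zy)_i^2\le\sum_{j:(i,j)\in\Omega}y_j^2/t_j$. Summing over $i\in B$ gives $\|Z\|\le1$. Therefore $\|\sigma v^T\|_\Omega\ge\sum_i\sqrt{f_i}$.

By exchangeability, $\mathbb Ef_i=(1-\beta)\|v\|^2/g$. Since $\mathbb E[t_j^{-1};t_j\ge1]\le2/(pg)$, we also have $\operatorname{Var}f_i\le2K^4n/(pg^2)$. Apply the inequality $\sqrt z\ge1+\frac12(z-1)-\frac12(z-1)^2$, valid for $z\ge0$, to $z=f_i/\mathbb Ef_i$. This gives

$$\mathbb E\sum_i\sqrt{f_i}\ge\sqrt g\,\|v\|\Big(1-\beta-O\big(\tfrac1{np}\big)\Big).$$

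The sum never exceeds $\sqrt g\|v\|$. By Markov's inequality it is w.h.p. at least $\sqrt g\|v\|(1-o(g/n))$. This exceeds (7), so $M^*$ is not optimal. ∎

### Proof of Theorem 3

We construct an exact dual certificate on each side of the threshold. Write $\beta=(1-p)^g$ and $B=\bigcup_lB_l$.

The symbol $\eta$ denotes any scalar, vector or matrix of norm at most $n^{-c'}$ for large $n$. Here $c'>0$ depends only on the fixed parameters and may change between occurrences. Thus $\eta$ absorbs powers of $\log n$. All estimates are uniform in the indices.

Let $Q=E/(\xi\sqrt g)$. Its columns are orthonormal, and its rows are $q_i=\sigma_ie_l/\sqrt g$ for $i\in B_l$, with $\sigma_i=\pm1$.

Let $t_{jl}$ count the observations of column $j$ in $B_l$. Call the position $(j,l)$ *blind* if $t_{jl}=0$, and call column $j$ *covered* if it has no blind position. Positions are blind independently with probability $\beta$. Let $W$, with rows $w_j$, equal $V$ at blind positions and zero elsewhere. Changing $V$ at blind positions does not change $P_\Omega(EV^T)$.

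If $\beta\ge(1-\delta)\gamma^2$, then $\beta n\ge(1-\delta)\xi^2n^c$. Bernstein's inequality shows that w.h.p. there are $O(\beta n)$ uncovered columns, and

$$X^TX=n(I+\eta),\quad X^TQ=\xi\sqrt g(I+\eta),\quad W^TW=\beta n(I+\eta),\quad W^TV=\beta n(I+\eta). \tag{8}$$

We also use that the trace norm is differentiable at any matrix of full column rank, with gradient equal to its polar factor [15].

**Reductions.** In (a) it suffices to prove $\hat M=I$. Indeed, by (8) the derivative of $\|E(V-zW)^T\|_*=\xi\sqrt g\|V-zW\|_*$ at $z=0$ is negative. So $-EV^T$ is not a completion of smallest trace norm, and $\hat M=I$ implies $\hat R\ne R$.

If $\beta\ge n^{-c/(2k)}$, then $\hat M=I$ follows from Theorem 1, with $s=kg$ and $\nu\ge n^{1-c/2}$. Its condition (a) applies when $m<n$, and its condition (b) applies otherwise.

If the conclusion of (b) holds for a subset $\Omega'$ of $\Omega$, it holds for $\Omega$. This is because the solutions for $\Omega'$ reproduce $R$, so the two programs have the same solutions. By decreasing $p$, we may therefore assume $\beta=(1-\delta)\gamma^2$ in (b).

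From now on, $(1-\delta)\gamma^2\le\beta\le n^{-c/(2k)}$. It follows that $pg\asymp\log n$, that $np\ge n^c$, and that $\beta np$ is at least a constant times $\log n$.

Condition on $E$ and on the set of blind positions. The columns of $\Omega$ remain independent, and the clean rows are unaffected. Within a column, the blocks $B_l$ are independent, and the rows of each block are exchangeable. By Chernoff and Bernstein bounds, the following hold w.h.p.

- Every line has $O(np)$ observations.
- Every row has $O(\beta np)$ observations in uncovered columns, and every column has $O(\log n)$ observations in $B$.
- In every row, the sum of $v_jv_j^T$ over the observed covered columns is at least $npI/2$.
- In every column, the sum of $x_ix_i^T$ over the observed clean rows is $np(I+\eta)$.

**Approximate certificates.** For $A\in\mathbb R^{n\times k}$ and $O\in\mathbb R^{k\times k}$, define two matrices supported on $\Omega$ by

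$$Z_B(A)_{ij}=\frac{\sigma_i\sqrt g\,A_{jl}}{t_{jl}}\quad(i\in B_l),\qquad Z_C(O)_{ij}=\frac{x_i^TOw_j}{np\sqrt\beta}\quad(i\notin B).$$

Their remaining rows are zero. Note that $Z_B(A)^TQ$ is $A$ with its blind entries set to zero. Write $Z_B=Z_B(V/\sqrt n)$.

Call a pair $\bar U,\bar V\in\mathbb R^{n\times k}$ with orthonormal columns *admissible* if its rows satisfy:

- $\bar u_i=q_i+\eta/\sqrt g$ for $i\in B$, and $\bar u_i=\eta/\sqrt n$ for $i\notin B$;
- $\bar v_j=(v_j+\eta)/\sqrt n$ for covered $j$, and $\bar v_j=O(1/\sqrt n)$ for all $j$.

**Lemma 4.** *W.h.p. the following hold.*

*(i) $\|Z_B-QV^T/\sqrt n\|=o(1)$.*

*(ii) For every admissible pair, the rows of $Z_B\bar V-\bar U$ indexed by $B$ are $\eta/\sqrt g$.*

*(iii) Uniformly in $\|O\|\le1$, we have $\|Z_C(O)-XOW^T/(n\sqrt\beta)\|=o(1)$, and each row of $Z_C(O)$ has $\ell_1$ norm $\eta$. In particular, $\|Z_C(O)\|\le\|O\|+o(1)$.*

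*Proof.* (i) The mean of $Z_B$ is $Q(V-W)^T/\sqrt n$, and $\|W\|/\sqrt n=\eta$. The centered columns are independent, with squared norms $O(g/n)$.

In a block that is not blind, consider the vector of observation indicators divided by $t_{jl}$. It is exchangeable and sums to one, so its covariance is a multiple of $I-\mathbf 1\mathbf 1^T/g$. The trace of this covariance is at most $\mathbb E[1/t_{jl}\mid t_{jl}\ge1]=O(1/(pg))$. Hence the column covariances of $Z_B$ sum to a matrix of norm $O(1/(pg))=o(1)$. Apply the upper matrix Chernoff bound to the outer products of the centered columns.

(ii) For $i\in B_l$, row $i$ of $Z_BV/\sqrt n$ is

$$\frac{\sigma_i\sqrt g}{n}\sum_{j:(i,j)\in\Omega}\frac{V_{jl}v_j}{t_{jl}} .$$

The sum has independent bounded terms, mean $(n/g)(e_l+\eta)$ and variance $O(n/g)$. By Bernstein's inequality, the row equals $q_i+\eta/\sqrt g$. Replacing $V/\sqrt n$ by $\bar V$ changes it by at most

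$$O\big(\sqrt{g/n}\big)\cdot\frac{\eta\, np+\beta np}{\sqrt n}=\frac{\eta}{\sqrt g}.$$

(iii) The mean of $Z_C(O)$ is $XOW^T/(n\sqrt\beta)$ with the rows in $B$ removed. This removal changes the matrix by $\eta$. The entries are independent and of size $O(1/(np\sqrt\beta))=\eta$. Their variances sum to $O(1/(\beta np))=o(1)$ along each line. Apply [2] to the matrix units $O$ and use linearity. Each row has $O(\beta np)$ nonzero entries, so its $\ell_1$ norm is $O(\sqrt\beta)$. The last claim follows from (8). ∎

The next lemma turns an approximate certificate into an exact one.

**Lemma 5.** *W.h.p. the following holds for every admissible pair. Let $Z_0$ be supported on $\Omega$, and suppose that*

*(i) the rows of $Z_0\bar V-\bar U$ are $\eta/\sqrt g$ on $B$ and $\eta/\sqrt n$ outside $B$;*

*(ii) the rows of $Z_0^T\bar U-\bar V$ are $\eta/\sqrt n$, and vanish for uncovered columns.*

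*Then some $Z$ supported on $\Omega$ satisfies $Z\bar V=\bar U$, $Z^T\bar U=\bar V$ and $\|Z-Z_0\|=\eta$.*

*Proof.* Call a matrix supported on $\Omega$ *negligible* if its entries are $\eta\sqrt{g/n}$ in the rows $B$ and $\eta/(np)$ in the other rows. By the degree bounds and Schur's test, such a matrix has norm $\eta$. By the same degree bounds, adding it preserves the size estimates in (i) and (ii). We add three negligible matrices, all supported on covered columns.

First, correct each clean row by the vector of least norm on its observed covered entries that makes its row of $Z\bar V-\bar U$ vanish. The relevant Gram matrix of the $\bar v_j$ is at least $pI/3$. The correction thus has entries $\eta/(np)$.

Second, in each covered column choose one observed row from each $B_l$. The corresponding rows of $\bar U$ form the matrix $(\operatorname{diag}(\pm1)+\eta)/\sqrt g$. Changing these $k$ entries by $\eta\sqrt{g/n}$ therefore makes $Z^T\bar U=\bar V$ exact.

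The remaining error $F=\bar U-Z\bar V$ is supported on $B$ and has rows $\eta/\sqrt g$. Also $\bar U^TF=I-\bar V^T\bar V=0$. So $F$ lies in

$$\mathcal H=\{A\in\mathbb R^{B\times k}:\bar U_B^TA=0\}.$$

For covered $j$, let $D_j$ be the coordinate projection of $\mathbb R^B$ onto the rows observed in column $j$. Let $\Pi_j$ be the orthogonal projection onto the vectors in the range of $D_j$ that are orthogonal to the columns of $\bar U_B$. Define

$$\mathcal LA=\frac1\mu\sum_{j\text{ covered}}\Pi_jA\bar v_j\bar v_j^T,\qquad \mu=\frac{\mathbb E[t_{jl}\mid t_{jl}\ge1]-1}{g-1}=(1+o(1))p .$$

This operator maps $\mathcal H$ to itself. We claim that it is within $\eta$ of the identity on $\mathcal H$, with respect to the Frobenius norm.

Define $\Pi_j^0$ and $\mathcal L^0$ in the same way, using $Q$ and $V/\sqrt n$. Exchangeability and a trace computation give $\mathbb E\Pi_j^0=\mu(I-QQ^T)$. The summands of $\mathcal L^0$ are independent, positive semidefinite, and of norm $O(1/(np))$. By matrix Bernstein,

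$$\mathcal L^0=(I-QQ^T)\otimes I+\eta .$$

This event does not depend on the admissible pair, and the rest of the proof is deterministic.

The smallest singular value of $D_jQ$ is at least $1/\sqrt g$, and $\|D_j(\bar U_B-Q)\|=\eta/\sqrt g$. The projections onto the ranges of $D_jQ$ and $D_j\bar U_B$ differ by at most a constant times the ratio of the second quantity to the first [16]. Hence $-\eta D_j\preceq\Pi_j-\Pi_j^0\preceq\eta D_j$, and

$$\|\mathcal L-\mathcal L^0\|\le\frac{\eta}{np}\Big\|\sum_jD_j\Big\|=\eta .$$

For $A\in\mathcal H$ we have $Q^TA=(Q-\bar U_B)^TA$, and $\|Q-\bar U_B\|=\eta$. The claim follows.

We also need a bound on the rows of $\mathcal L^{-1}F$. Let $\|A\|_{2,\infty}$ be the largest row norm. The vector $\Pi_jA\bar v_j$ is supported on observed rows and has norm $O(\sqrt{\log n/n})\|A\|_{2,\infty}$. So $\|\mathcal LA\|_{2,\infty}=O(\sqrt{\log n})\|A\|_{2,\infty}$. Combining this with the claim,

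$$\|(I-\mathcal L)^rF\|_{2,\infty}\le\min\big\{(C\sqrt{\log n})^r,\ \sqrt n\,n^{-c'r}\big\}\,\|F\|_{2,\infty}.$$

Use the first bound for $r\le1/c'$ and the second for larger $r$. The Neumann series then shows that $A=\mathcal L^{-1}F$ has rows $\eta/\sqrt g$.

Third, add $\Pi_jA\bar v_j/\mu$ to each covered column $j$. This leaves $Z^T\bar U$ unchanged and adds $F$ to $Z\bar V$. The added entries are $\eta/(p\sqrt{gn})=\eta\sqrt{g/n}$, so this correction is negligible too. ∎

For the matrix $Z$ of Lemma 5, the difference $Z-\bar U\bar V^T$ is annihilated by $\bar U^T$ on the left and by $\bar V$ on the right. Therefore

$$\|Z-\bar U\bar V^T\|<1\quad\text{implies}\quad\|Z\|=1. \tag{9}$$

With these lemmas, we prove the two parts of the theorem.

*Proof of (a).* Let $\hat V$ have the smallest trace norm among matrices that agree with $V$ outside the blind positions. Then $\|\hat V\|_*\le\|V\|_*=k\sqrt n(1+\eta)$. The difference $\hat V-V$ has norm $O(\sqrt n)$ and only $O(\beta n)$ nonzero rows. Hence $V^T\hat V=n(I+\eta)$, and every singular value of $\hat V$ is at least $\sqrt n(1-\eta)$. Together with the bound on their sum, this gives a polar decomposition

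$$\hat V=\bar VH,\qquad H=\sqrt n(I+\eta).$$

By optimality, the gradient $\bar V$ vanishes at blind positions. At the other positions, $V_{jl}=(H\bar v_j)_l$. It follows that

$$\bar v_j=\frac{v_j-w_j+\eta}{\sqrt n},\qquad V-\hat V=W+\eta\sqrt{\beta n}. \tag{10}$$

In particular, $(Q,\bar V)$ is admissible and $\|\bar V-V/\sqrt n\|=\eta$.

Let $\|O\|=(1+\delta)^{-1/4}$ and $Z_0=Z_B(\bar V)-Z_C(O)$. Then $Z_0^TQ=\bar V$ exactly. By (10), $Z_B(\bar V)-Z_B$ is negligible, so Lemma 4 verifies the other hypothesis of Lemma 5. We obtain $Z$ with $Z\bar V=Q$, $Z^TQ=\bar V$ and

$$Z=Q\bar V^T-\frac{XOW^T}{n\sqrt\beta}+o(1).$$

By (9), $\|Z\|=1$. Since $Z$ is supported on $\Omega$,

$$\langle Z,EV^T\rangle=\langle Z,E\hat V^T\rangle=\|E\hat V^T\|_*\ge\|EV^T\|_\Omega .$$

Next, use the exact identity $Z\hat V=QH$ together with (8) and (10). Uniformly in $O$,

$$X^TZV=X^TQH+X^TZ(V-\hat V)=\xi\sqrt{gn}\,I-n\sqrt\beta\,\big(O+o(1)\big).$$

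Let $\Phi(\Delta)=\lambda\|I-\Delta\|_*+\|(E-X\Delta)V^T\|_\Omega$ be the objective at $M=I-\Delta$. By (3),

$$\Phi(\Delta)-\Phi(0)\ge-\lambda\operatorname{tr}\Delta-\langle X^TZV,\Delta\rangle=n\big\langle\sqrt\beta\,(O+o(1))-\gamma I,\ \Delta\big\rangle .$$

Choose $O$ with $\langle O,\Delta\rangle=(1+\delta)^{-1/4}\|\Delta\|_*$. Since $\gamma\le(1+\delta)^{-1/2}\sqrt\beta$, the right side is positive for every $\Delta\ne0$. Hence $\hat M=I$. ∎

*Proof of (b).* We first solve the fully observed problem. Let $M^\circ=I-\Delta$ be any minimizer of

$$\lambda\|I-\Delta\|_*+\|(E-X\Delta)V^T\|_* .$$

Comparison with $\Delta=0$ gives $(1-o(1))n\|\Delta\|_*\le2\|EV^T\|_*$. So $\Delta=\eta$, and the polar factor $O^\circ$ of $M^\circ$ is $I+\eta$.

Let $P_X$ be the orthogonal projection onto the column space of $X$. By (8), $(I-P_X)E$ has Gram matrix $\xi^2g(I+\eta)$. Thus $E-X\Delta$ has full column rank. Put $\bar V=V(V^TV)^{-1/2}$, and take the polar decomposition

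$$(E-X\Delta)(V^TV)^{1/2}=\bar U\Sigma. \tag{11}$$

The objective is differentiable at $\Delta$, and stationarity reads

$$X^T\bar U\bar V^TV=-\lambda O^\circ. \tag{12}$$

Hence $X^T\bar U=-\lambda(I+\eta)/\sqrt n$ and $P_X\bar U=\eta$. Applying $I-P_X$ to (11) and comparing Gram matrices gives $\Sigma=\xi\sqrt{gn}(I+\eta)$. Applying $X^T$ to (11) then gives

$$\Delta=\frac{\xi^2g+\lambda\xi\sqrt{g/n}}{n}(I+\eta)=\xi\gamma\sqrt{g/n}\,(I+\eta). \tag{13}$$

Substituting into (11), we see that $(\bar U,\bar V)$ is admissible, with $\bar u_i=-\gamma(x_i+\eta)/\sqrt n$ on the clean rows.

We now certify this solution using only $\Omega$. Row $j$ of $\bar V-Z_B^T\bar U$ is $r_j=(w_j+\eta)/\sqrt n$. For an uncovered column $j$, let $G_j=p\gamma^2(I+\eta)$ be the Gram matrix of the $\bar u_i$ over its observed clean rows. On those entries, set

$$Z'_{ij}=\bar u_i^TG_j^{-1}r_j=-\frac{x_i^Tw_j+\eta}{np\gamma},$$

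and let $Z'$ vanish elsewhere. By Schur's test, $Z'=-(\sqrt\beta/\gamma)Z_C(I)+\eta$. So $\|Z'\|\le\sqrt{1-\delta}+o(1)$. Each row of $Z'$ has $\ell_1$ norm $O(\beta/\gamma)=\eta$.

By construction and Lemma 4, $Z_0=Z_B+Z'$ satisfies the hypotheses of Lemma 5. The resulting $Z$ has

$$\|Z-\bar U\bar V^T\|\le\sqrt{1-\delta}+o(1)<1 .$$

Thus $\|Z\|=1$ by (9), and $X^TZV=-\lambda O^\circ$ by (12). For every feasible pair $(M,N)$ in (2),

$$\lambda\|M\|_*+\|N\|_*\ge\lambda\langle O^\circ,M\rangle-\langle Z,N\rangle=-\langle Z,R\rangle .$$

Equality holds for $M^\circ$ and $N^\circ=R-XM^\circ V^T=-\bar U\Sigma\bar V^T$. So every solution has $\|\hat N\|_*=-\langle Z,\hat N\rangle$. Since $\|Z-\bar U\bar V^T\|<1$, the row space of $\hat N$ lies in the column space of $V$.

Consequently $\hat R-R=AV^T$ for some $A$. This matrix vanishes on $\Omega$, and in every row the observed $v_j$ span $\mathbb R^k$. Hence $A=0$ and $\hat R=R$. Then $\hat M$ also minimizes the fully observed problem, so (13) applies to it. When $\lambda=0$, equation (12) becomes $X^T(X\hat M-U)=0$, which is the least squares formula stated in Section 4. ∎
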